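\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\smallpar}[1]{\medskip\noindent\textbf{#1.}\hspace{1ex}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}
\title{Ward's Method on Overlapping Mixtures:\\ Separation Independent of the Sample Size\\ and the Bayes Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Hao, and Rashtchian showed that Ward's method recovers a mixture of $k$ spherical Gaussians in $\R^d$ from $n$ samples when the means are $\Omega(\sqrt{\nu(d+\log n)})$ standard deviations apart, where $\nu$ is the largest ratio of mixing weights. Every fixed mixture violates this condition once $n$ is large, because the sample clusters begin to overlap. We analyze Ward's method in the presence of overlap. For every sub-Gaussian mixture with separation $\gamma=\Omega(\sqrt{d+\nu+\log k})$, the method misclassifies at most an $e^{-\Omega(\gamma^2)}$ fraction of the points, however large $n$ is. The dependence on $d$ and $\nu$ is optimal for this class. For spherical Gaussians, we prove that Ward's method attains the error exponent of the Bayes classifier, including its leading constant, even when the variances differ. The guarantees extend to planted hierarchies.
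\end{abstract}

\section{Introduction}

Ward's method~\cite{ward} builds a dendrogram by repeatedly making the merge that adds least to the $k$-means cost. It needs no initialization and is a standard tool for clustering large samples in low dimension, such as those produced by a learned embedding. Motivated by this use, Zhao, Hao, and Rashtchian~\cite{zhr} studied it on mixtures of spherical Gaussians. For components of standard deviation $\sigma$, their main theorem gives exact recovery when the smallest distance $\Delta$ between two means satisfies
\begin{equation}\label{eq:old}
\Delta\ \ge\ C\sigma\sqrt{\nu}\,\bigl(\sqrt d+\sqrt{\log n}\bigr).
\end{equation}

Under this condition, the sample clusters lie in distant balls and the algorithm never makes a wrong merge. A fixed mixture eventually leaves this regime, since more data fills the space between the components. Wrong merges are then unavoidable, and Ward's method cannot undo them. A few points between two components might seed a cluster that keeps absorbing mass from both sides. An exact recovery theorem, however sharp, cannot exclude this.

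We prove that it does not happen. If
\begin{equation}\label{eq:new}
\Delta\ \ge\ C\sigma\sqrt{d+\nu+\log k},
\end{equation}
then Ward's method misclassifies at most an $\exp(-c\Delta^2/\sigma^2)$ fraction of the sample (Theorem~\ref{thm:main}). The components may be arbitrary sub-Gaussian distributions. Exact recovery follows at separation $C\sigma\sqrt{d+\nu+\log n}$, which replaces the product in~\eqref{eq:old} by a sum. Examples show that neither $d$ nor $\nu$ in~\eqref{eq:new} can be reduced by more than a constant factor.

Our second result identifies the constant in the exponent. For spherical Gaussians with standard deviations $\sigma_i$, an error fraction of $e^{-\rho^2/2}$ needs only distance $\rho(\sigma_i+\sigma_j)$ between means, plus a term that depends on neither $\rho$ nor $n$ (Theorem~\ref{thm:sharp}). A classifier that knows all of the parameters has the same exponent. When the variances differ, this can beat the rule that assigns each point to the nearest true mean, even though Ward's method never estimates a variance.

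Both results rest on a deterministic inequality. As long as clusters remain near the cores of the components, the total cost of all merges away from the cores is bounded by the total squared distance of the points to their cores, times a factor independent of $n$.

\subsection{Related Work}

The proof of~\eqref{eq:old} uses a theorem of Gro{\ss}wendt, R\"oglin, and Schmidt~\cite{grs}: Ward's method recovers the optimal $k$-means clustering if its centers are more than $2+2\sqrt{2\nu}$ times the largest cluster radius apart. One outlier can void this hypothesis. Our Lemma~\ref{lem:det} is a counterpart that tolerates outliers. Balcan, Liang, and Gupta~\cite{blg} showed that imbalance can mislead Ward's method. Other analyses let the dimension tend to infinity and again give conditions for perfect separation~\cite{eya,kimes}. We know of no earlier bound on the misclassification rate of Ward's method for overlapping mixtures.

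Much more is known for other algorithms. With equal variances, the optimal rate $\exp(-(1+o(1))\Delta^2/8\sigma^2)$ is attained by a well-initialized Lloyd's algorithm~\cite{lz} and by spectral clustering~\cite{lzz}. Chen and Zhang~\cite{cz} obtain the optimal exponent for unequal covariances by estimating them. Spectral methods do not need separation $\sigma\sqrt d$. For Gaussians with equal variances, single linkage achieves exact recovery when $\Delta^2\ge C\sigma^2(\sqrt{d\log n}+\log n)$~\cite{egv}. Our claims concern the unmodified method of Ward.

Several ingredients of the proofs are borrowed. Treating merges inside a true cluster separately from the others follows~\cite{grs}. Volume packing was used to analyze agglomerative clustering in~\cite{abks}. The slowly varying weights in Lemma~\ref{lem:key} resemble Tao's frequency envelopes~\cite{tao}. The use of a high power of a cutoff with H\"older's inequality in Lemma~\ref{lem:hole} imitates the local mass estimate of Herrero and Pierre for fast diffusion~\cite{hp}.

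\section{Clustering Models and Objectives}

\smallpar{Mixtures}
There are $k\ge2$ components in $\R^d$, with weights $w_i>0$ and means $\mu_i$. Independently for each $p\in[n]$, a label $z_p$ is drawn from $w$ and a point $x_p$ is drawn from component $z_p$. The mixture is \emph{sub-Gaussian} with parameters $\sigma_i>0$ if a draw $X$ from component $i$ satisfies
\[
\Ex\exp\langle v,X-\mu_i\rangle\le\exp(\sigma_i^2\norm v^2/2)\qquad\text{for all }v\in\R^d .
\]
This includes $\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\preceq\sigma_i^2I_d$. We write
\[
\sigma=\max_i\sigma_i,\quad \Delta=\min_{i\ne j}\norm{\mu_i-\mu_j},\quad \nu=\max_{i,j}\frac{w_i}{w_j},\quad \pi_n=2ke^{-nw_{\min}/48}.
\]
Note that $w_{\min}\ge1/(k\nu)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\smallpar{Ward's Method}
A \emph{block} is a nonempty set $A\subseteq[n]$, and $\bar A$ is the centroid of its points. Starting from the partition $\calP_0$ into singletons, the method obtains $\calP_s$ from $\calP_{s-1}$ by merging two blocks that minimize
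\[
D(A,B)=\frac{|A||B|}{|A|+|B|}\norm{\bar A-\bar B}^2 .
\]
Ties are broken arbitrarily. The minimum value $t_s$ is the \emph{cost} of the merge. Costs are nondecreasing in $s$~\cite[Corollary~6]{grs}. The \emph{partition at height $T$} is the one reached after all merges of cost at most $T$.

\smallpar{Misclassification}
Ward's $k$-clustering is $\calP_{n-k}$. Its number of \emph{errors} is the number of points whose block is not matched to their label, under the best bijection between blocks and labels.

\section{Theoretical Analysis}

All proofs appear in Appendix~\ref{app:proofs}. The separation condition in our main theorem does not involve $n$.

\begin{Theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Consider $n\ge k$ samples from a sub-Gaussian mixture in which $\gamma=\Delta/\sigma$ satisfies
\[
\gamma^2\ \ge\ C\,(d+\nu+\log k).
\]
With probability at least $1-e^{-c\gamma^2}-\pi_n$, Ward's $k$-clustering has at most $ne^{-c\gamma^2}$ errors.
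\end{Theorem}

When the bound falls below one, there are no errors. This gives the conclusion of~\cite[Theorem~1]{zhr} at a smaller separation and for a larger class of distributions.

\begin{Corollary}
If $\Delta\ge C\sigma\sqrt{d+\nu+\log n}$ and $n\ge144(\log k)/w_{\min}$, then Ward's $k$-clustering is exactly correct with probability at least $1-2/k$.
\end{Corollary}

The theorem in~\cite{zhr} is stated with $\sigma_i+\sigma_j$ in place of $\sigma$ for each pair of means. The two forms agree up to constants if $k=2$ or the variances are comparable. In general the pairwise form is false, as Appendix~\ref{app:opt} shows, so the widest component must enter the condition for every pair. For Gaussians, we can confine it to an additive term and make the leading term sharp.

\begin{Theorem}\label{thm:sharp}
There are absolute constants $C,c>0$ with the following property. Consider $n\ge k$ samples from a mixture of the Gaussians $\mathcal N(\mu_i,\sigma_i^2I_d)$. Suppose that $\rho,\lambda\ge0$ satisfy
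\[
\forall i\ne j,\quad\norm{\mu_i-\mu_j}\ge\rho\,(\sigma_i+\sigma_j)+\lambda\sigma,
\qquad\text{and}\qquad
\lambda^2\ge C\,\bigl(d\log(2d)+\nu+\log k\bigr).
\]
With probability at least $1-e^{-c\lambda^2}-\pi_n$, Ward's $k$-clustering has at most $ne^{-\rho^2/2-c\lambda^2}$ errors.
\end{Theorem}

\subsection{Intuition and Optimality}

Surround each mean by a ball, its \emph{core}. By convexity, merges near a single core cannot push mass away from it on average. Merges between the cores can, but each of them uses up one of the blocks outside the cores. While many such blocks remain, they are crowded, so merges are cheap and do little harm. Once few remain, few harmful merges are left. For Theorem~\ref{thm:main}, this limits the amplification of the tails to a factor $(2^dk)^{O(1)}$.

For Theorem~\ref{thm:sharp}, we start with cores so large that they nearly touch. We show that Ward's method leaves no holes in them until its merges become expensive. By then, no centroid remains far from a core. We then shrink the cores gradually and show that no further point changes sides.

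Appendix~\ref{app:opt} establishes two optimality statements. First, Ward's method can misclassify a constant fraction of a two-component sub-Gaussian mixture at $\gamma=c\sqrt d$, and also at $\gamma=c\sqrt\nu$. Second, fix $d$, the weights, and the variances of a spherical Gaussian mixture, and let
\[
\Gamma=\min_{i\ne j}\frac{\norm{\mu_i-\mu_j}}{\sigma_i+\sigma_j}\longrightarrow\infty .
\]
Then the Bayes classifier errs with probability at least $e^{-(1+o(1))\Gamma^2/2}$. Theorem~\ref{thm:sharp}, applied with $\lambda=\sqrt\Gamma$ and $\rho=\Gamma-\lambda\sigma/(2\min_i\sigma_i)$, bounds the error fraction of Ward's method by $e^{-(1-o(1))\Gamma^2/2}$. In contrast, the nearest-mean rule for two components has exponent $\Delta^2/8\sigma^2$. This is smaller than $\Gamma^2/2$ whenever $\sigma_1\ne\sigma_2$, by a factor of up to four.

The errors also leave the upper part of the dendrogram intact. A \emph{level} of a planted hierarchy is a partition $\calH$ of $[k]$ into at least two groups. Let $W_\calH$ be the largest distance between means in one group, and let $S_\calH$ be the smallest distance between means in different groups. Let $\nu_\calH$ be the largest ratio between the group weights $w_I=\sum_{i\in I}w_i$.

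\begin{Theorem}\label{thm:hier}
Under the assumptions of Theorem~\ref{thm:main}, and with the same probability, the following holds in addition. For every level $\calH$ with $S_\calH\ge4\sqrt{\nu_\calH}\,W_\calH$, Ward's $|\calH|$-clustering arises from its $k$-clustering by uniting the blocks according to $\calH$.
\end{Theorem}

The binary tree Gaussian mixture (BTGM) of~\cite{zhr} has equal weights, unit variances, and the $2^h$ means $(\pm m\alpha^{h-1},\dots,\pm m\alpha,\pm m,0,\dots,0)$. Here $\gamma=2m$ and $\log k\le d$. Summing a geometric series gives $W_\calH^2\le S_\calH^2/(\alpha^2-1)$ at each level of the tree. We obtain the following guarantee, in which the margin no longer grows with $n$.

\begin{Corollary}
Consider the BTGM with $\alpha\ge\sqrt{17}$ and $m\ge C\sqrt d$. With probability at least $1-e^{-cm^2}-\pi_n$, Ward's method recovers every level of the tree outside a single set of at most $ne^{-cm^2}$ points.
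\end{Corollary}

\section{Conclusion}

Ward's method remains accurate when the components of a mixture overlap, and on spherical Gaussians it attains the Bayes exponent. We have not optimized the absolute constants, which are very large. We do not know whether the terms $\log k$, or the factor $\log(2d)$ in Theorem~\ref{thm:sharp}, are needed. Our lower bound in $d$ uses non-Gaussian components. It remains open whether Gaussians admit a guarantee for all $n$ at separation $o(\sigma\sqrt d)$.

\appendix
\section{Proof of the Theorems}\label{app:proofs}

Lemmas~\ref{lem:step} to~\ref{lem:hole} are deterministic and hold for arbitrary labeled points. We begin with two elementary tools and some terminology. We write $\mathsf B(y,r)$ for the closed ball with center $y$ and radius $r$.

\smallpar{Packing}
A partition is \emph{$t$-spread} if $D(A,B)\ge t$ for all distinct blocks. Thus $\calP_{s-1}$ is $t$-spread for all $t\le t_s$, and the partition at height $T$ is $T$-spread. Put $r_A=\sqrt{t/|A|}$. Since $D(A,B)\le|A|\norm{\bar A-\bar B}^2$, distinct blocks of a $t$-spread partition satisfy
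\begin{equation}\label{eq:pack}
\norm{\bar A-\bar B}\ge\max\{r_A,r_B\}.
\end{equation}
In particular, the balls $\mathsf B(\bar A,r_A/2)$ have disjoint interiors.

\smallpar{Test functions}
The \emph{segment} of a merge $(A,B)$ consists of the points $y_\tau=(1-\tau)\bar A+\tau\bar B$ for $\tau\in[0,1]$. Its length is $\ell=\norm{\bar A-\bar B}$. The new centroid is $y_\beta$, where $\beta=|B|/|A\cup B|$. Let $\theta:\R^d\to\R$ have a Lipschitz gradient. Its \emph{curvature} $\kappa(x)$ is the local Lipschitz constant of $\nabla\theta$ at $x$. Define
\[
\gap_\theta(A,B)=|A\cup B|\,\theta(y_\beta)-|A|\,\theta(\bar A)-|B|\,\theta(\bar B).
\]
The gap equals $-|A\cup B|\int_0^1\min\{\beta,\tau\}(1-\max\{\beta,\tau\})\frac{d^2}{d\tau^2}\theta(y_\tau)\,d\tau$. The kernel is at most $\beta(1-\beta)$, so
\begin{equation}\label{eq:gap}
|\gap_\theta(A,B)|\le D(A,B)\int_0^1\kappa(y_\tau)\,d\tau .
\end{equation}
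For every block $A$ formed by the algorithm, telescoping gives
\begin{equation}\label{eq:tel}
|A|\,\theta(\bar A)=\sum_{p\in A}\theta(x_p)+\sum_{\text{merges that built }A}\gap_\theta .
\end{equation}

\smallpar{Cores}
Fix the absolute constant $R=4e^{50}$. A system of \emph{cores} consists of closed balls $K_1,\dots,K_k$ at mutual distances at least $10R$. Suppose that $M$ balls of radius $3$ cover their union. Define
\[
\delta_i(x)=\operatorname{dist}(x,K_i),\qquad\delta=\min_i\delta_i,\qquad f=3+\delta,\qquad\Xi=\sum_{p}\delta_{z_p}(x_p)^2 .
\]
The function $f$ is $1$-Lipschitz, and each $x$ is within $f(x)$ of one of the $M$ covering centers. We write $f_A=f(\bar A)$. The set $\{f\le R\}$ is the disjoint union of the balls $K_i^+=\{3+\delta_i\le R\}$.

A block is \emph{attached} to $K_i$ if $\delta_i(\bar A)<1$. It is \emph{loose} if it is attached to no core, that is, if $f_A\ge4$. A point $p$ is \emph{astray} if its block is not attached to $K_{z_p}$. A merge $(A,B)$ is \emph{inner} if $f_A,f_B\le R$, and \emph{outer} otherwise.

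A partition is \emph{$t$-anchored} if $t\le|A|f_A^2$ for all its blocks. A \emph{run} is an initial sequence of Ward's merges, possibly empty. It is \emph{anchored} if $\calP_{s-1}$ is $t_s$-anchored for each of its merges $s$.

\begin{Lemma}[Geometry of one merge]\label{lem:step}
Let $(A,B)$ be a merge in an anchored run, with $f_A\le f_B$. Then:
\begin{enumerate}
\item[(a)] $\tau f_B/3\le f(y_\tau)\le2f_B$ for all $\tau\in[0,1]$;
\item[(b)] $|\log(f_{A\cup B}/f_A)|\le8f_A/f_B$;
\item[(c)] if the merge is inner, then its segment lies in one $K_i^+$, and $f_{A\cup B}\le f_B$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The cost equals $|A|\beta\ell^2=|B|(1-\beta)\ell^2$. Hence $\beta\ell^2\le f_A^2$ and $(1-\beta)\ell^2\le f_B^2$, which gives $\ell\le(f_A^2+f_B^2)^{1/2}\le f_B+f_A/2$. The Lipschitz bounds from the two endpoints give $|2f(y_\tau)-f_A-f_B|\le\ell$, so $f_A/4\le f(y_\tau)\le2f_B$. Moreover,
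\[
f(y_\tau)\ge f_B-(1-\tau)\ell\ge\tau f_B-f_A/2\ge\tau f_B-2f(y_\tau).
\]
This proves (a). Since $f_B\le f_A+\ell\le2\max\{f_A,\ell\}$, we have
\[
|f_{A\cup B}-f_A|\le\beta\ell\le\min\{f_A,f_A^2/\ell\}\le2f_A^2/f_B .
\]
Dividing by $\min\{f_A,f_{A\cup B}\}\ge f_A/4$ proves (b). An inner merge has $\ell\le3R/2$, so both centroids lie in the same $K_i^+$. There $f$ is convex, which proves (c).
\end{proof}

Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\zeta_i=\zeta(\delta_i/2R)$. This cutoff equals $1$ on $K_i^+$ and $0$ on every other $K_j^+$. On its support, $\delta=\delta_i\le4R$ and $\delta_j\ge6R$ for $j\ne i$. It is a fixed smooth function of $\delta_i^2$, and $\nabla\delta_i^2$ is $2$-Lipschitz. Thus the gradient and curvature of $\zeta_i$ are bounded by an absolute constant.

\begin{Lemma}[A test function for each loose block]\label{lem:test}
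For every loose block $A$, there is a function $\theta_A$ of curvature at most $C$ that is convex on each $K_j^+$ and satisfies
\[
0\le\theta_A\le\delta^2,\qquad\theta_A(\bar A)\ge f_A^2/16,\qquad f_A/C\le f\le Cf_A\ \text{ on the support of }\theta_A.
\]
\end{Lemma}

\begin{proof}
If $4\le f_A\le2R$, take $\theta_A=\zeta_i\delta_i^2$, where $K_i$ is the core nearest to $\bar A$. Then $\theta_A(\bar A)=(f_A-3)^2\ge f_A^2/16$, and $3\le f\le4R+3$ on the support. If $f_A>2R$, take $\theta_A(x)=(f_A^2/16)\,\zeta(4\norm{x-\bar A}/f_A)$. On its support, $f_A/2\le f\le3f_A/2$. The support therefore misses every $K_j^+$, and $\delta\ge f_A/4$ on it.
\end{proof}

The next lemma is the main step.

\begin{Lemma}[Bounded amplification]\label{lem:key}
Let $Q=(2^dM)^{C_0}$, where $C_0$ is a large absolute constant. For every anchored run:
\begin{enumerate}
\item[(i)] the total cost $E$ of its outer merges is at most $Q\Xi$;
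\item[(ii)] at its end, $\sum_{A\text{ loose}}|A|f_A^2\le Q\Xi$;
\item[(iii)] at its end, at most $Q\Xi$ points are astray.
\end{enumerate}
\end{Lemma}

\begin{proof}
Name the blocks of each merge so that $f_A\le f_B$. Fix a scale $L\in\{R,2R,4R,\dots\}$. We first bound the total cost of the merges with $f_B\in(L,2L]$. With $\varepsilon=1/50$, define
\[
\omega(u)=\min\{u/L,L/u\}^{\varepsilon},\qquad\psi(u)=\omega(u)\min\{1,\varepsilon\log_+(u/4)\}.
\]
The function $\psi$ vanishes for $u\le4$, is nondecreasing for $u\le R$, and equals $\omega$ for $u\ge R$. Also $\omega(u')\le\omega(u)\max\{u/u',u'/u\}^\varepsilon$. We track
\[
N_s=\sum_{A\in\calP_s}\psi(f_A),\qquad
\Psi_s=\sum_{A\in\calP_s\text{ loose}}|A|f_A^2\,\omega(f_A),\qquad
Z_s=\Xi_L+\sum D(A,B)\,\omega(f_B).
\]
Here $\Xi_L=\sum_p\delta(x_p)^2\omega(f(x_p))$, and the last sum is over the outer merges among the first $s$.

\emph{Step 1: outer merges decrease $N$.} An inner merge does not increase $N$, by Lemma~\ref{lem:step}(c). For an outer merge, put $\xi=f_A/f_B\le1$. The derivative of $\psi$ with respect to $\log u$ is at most $2\varepsilon\omega$ in absolute value. So Lemma~\ref{lem:step}(b) gives
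\[
\psi(f_{A\cup B})-\psi(f_A)\le2\varepsilon\cdot8\xi\cdot e^{8\varepsilon}\xi^{-\varepsilon}\omega(f_B)\le\omega(f_B)/2 .
\]
Since $\psi(f_B)=\omega(f_B)$, we get $N_{s-1}-N_s\ge\omega(f_B)/2$.

\emph{Step 2: $\Psi_s\le CZ_s$.} For each loose block $U\in\calP_s$, apply~\eqref{eq:tel} to $\theta=\omega(f_U)\theta_U$. By Lemma~\ref{lem:test}, we have $\theta(x)\le C\delta(x)^2\omega(f(x))$ and $\kappa(x)\le C\omega(f(x))$. Inner merges have nonpositive gaps, by convexity. By~\eqref{eq:gap} and Lemma~\ref{lem:step}(a), the gap of an outer merge is at most
\[
C\,D(A,B)\,\omega(f_B)\int_0^1(3/\tau)^\varepsilon\,d\tau\le C\,D(A,B)\,\omega(f_B).
\]
Distinct blocks $U$ involve disjoint sets of points and merges. Summing over $U$ proves the claim.

\emph{Step 3: merges are cheap when $N$ is large.} Suppose $t_s>0$. For the loose blocks of $\calP_{s-1}$, put $q_A=r_A/f_A$, with $t=t_s$. Anchoring says that $q_A\le1$. If $2^j\le f_A<2^{j+1}$, the ball $\mathsf B(\bar A,r_A/2)$ lies within $3\cdot2^j$ of a covering center. Comparing volumes, these blocks satisfy $\sum q_A^d\le6^dM$. The maxima of $\omega$ on the dyadic intervals have a bounded sum, so
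\[
\sum_{A\text{ loose}}\omega(f_A)\,q_A^d\le V:=C6^dM .
\]
Let $\Omega=\sum_{A\text{ loose}}\omega(f_A)\ge N_{s-1}$. Using $q_A\le1$, and also Jensen's inequality for $v\mapsto v^{-2/d}$, we obtain
\[
\frac{\Psi_{s-1}}{t_s}=\sum_{A\text{ loose}}\omega(f_A)\,q_A^{-2}\ge F(\Omega)\ge F(N_{s-1}),
\qquad\text{where } F(u)=u\max\{1,(u/V)^{2/d}\}.
\]

\emph{Step 4: integration.} Let $s^*$ be the last merge of the run with $f_B\in(L,2L]$, if there is one. Since $N$ is nonincreasing, $N_{s-1}\ge N_{s^*-1}\ge1/2$ for all $s\le s^*$. For an outer merge $s\le s^*$, Steps 1 to 3 give
\[
Z_s-Z_{s-1}\le2t_s(N_{s-1}-N_s)\le CZ_{s-1}\frac{N_{s-1}-N_s}{F(N_{s-1})}\le CZ_{s-1}\int_{N_s}^{N_{s-1}}\frac{du}{F(\max\{u,1/2\})}.
\]
Inner merges leave $Z$ unchanged. The intervals of integration do not overlap, and the integral over $(0,\infty)$ equals $1+\log(2V)+d/2$. Hence $Z_{s^*}\le(2^dM)^C\Xi_L$. The merges with $f_B\in(L,2L]$ have total cost at most $2Z_{s^*}$. For fixed $u$, the sum of $\omega(u)$ over all scales $L$ is at most $C$. Therefore $\sum_L\Xi_L\le C\Xi$, and (i) follows.

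For (ii), apply~\eqref{eq:tel} to the unweighted function $\theta_A$ of each loose block. This gives $\sum_{A\text{ loose}}|A|f_A^2\le16(\Xi+CE)$.

For (iii), the points in loose blocks are counted by (ii). For a block $A$ attached to $K_i$, apply~\eqref{eq:tel} to $\zeta_i$. Inner gaps vanish and $\zeta_i(\bar A)=1$. So $\sum_{p\in A}(1-\zeta_i(x_p))$ is at most $C$ times the cost of the outer merges that built $A$. A point of $A$ with $z_p\ne i$ has either $\zeta_i(x_p)=0$ or $\delta_{z_p}(x_p)\ge1$. Thus attached blocks contain at most $CE+\Xi$ astray points in total. Enlarging $C_0$ absorbs the constants.
\end{proof}

It remains to verify anchoring. Call a partition \emph{$T$-filled} if, for every point $y$ of every core, the blocks with centroid in $\mathsf B(y,3)$ together contain at least $T$ points.

\begin{Lemma}[Bootstrapping]\label{lem:boot}
Let $T>Q\Xi$. Suppose that every anchored run with costs at most $T$ ends in a $T$-filled partition. Then the run up to height $T$ is anchored. At height $T$, no block is loose and at most $Q\Xi$ points are astray.
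\end{Lemma}

\begin{proof}
A partition that is $T$-filled and $t$-spread, with $t\le T$, is $t$-anchored. To see this, take a block $A$ and the core point $y$ nearest to $\bar A$. If another block has its centroid in $\mathsf B(y,3)$, then~\eqref{eq:pack} gives $t\le|A|f_A^2$. Otherwise $|A|\ge T\ge t$.

By induction from the empty run, the run up to height $T$ is anchored, and its final partition is $T$-anchored. A loose block would then satisfy $T\le|A|f_A^2\le Q\Xi$, which is impossible. The last claim is Lemma~\ref{lem:key}(iii).
\end{proof}

Let $n_i$ be the number of points with label $i$, and let $n_{\min}=\min_in_i$.

\begin{Lemma}[Recovery with outliers]\label{lem:det}
Suppose that $n_{\min}\ge1$ and $\Delta\ge10R+2$. Take $K_i=\mathsf B(\mu_i,1)$ and $M=k$. Assume that $Q\Xi\le cn_{\min}$ for a small absolute constant $c$, and that
\begin{equation}\label{eq:spec}
\sum_{p:\,z_p=i}\langle x_p-\mu_i,e\rangle^2\le n_{\min}/4\qquad\text{for all $i$ and all unit vectors $e$}.
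\end{equation}
Then the run up to height $T=n_{\min}/2$ is anchored. It ends with exactly $k$ blocks, one attached to each core, and at most $Q\Xi$ points are astray.
\end{Lemma}

\begin{proof}
After any anchored run, the blocks attached to $K_i$ contain at least $n_i-Q\Xi\ge T$ points. Their centroids are within $3$ of every point of $K_i$. So Lemma~\ref{lem:boot} applies, and each core has an attached block at height $T$.

Suppose that two blocks $A,B$ are attached to $K_i$ at that height. Let $e$ be the unit vector along $\bar A-\bar B$, and let $\theta(x)=\zeta_i(x)\langle x-\mu_i,e\rangle^2$. This function is convex on each $K_j^+$, and its values and curvature are at most $C$. At most $\Xi$ points with labels other than $i$ lie in its support. We have $\frac{ab}{a+b}(u-v)^2\le au^2+bv^2$ for $a,b>0$. Together with~\eqref{eq:tel} and~\eqref{eq:spec}, this gives
\[
T\le D(A,B)\le|A|\theta(\bar A)+|B|\theta(\bar B)\le T/2+C\Xi+CE<T,
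\]
a contradiction.
\end{proof}

For large cores we need a local reason for the partition to stay filled.

\begin{Lemma}[No holes]\label{lem:hole}
There is an absolute constant $C_1$ with the following property. Let $T>0$, and consider an anchored run with all costs at most $T$ and with $E\le T$. If $\mathsf B(y,1/2)$ contains at least $(2d)^{C_1d}MT$ data points, then at the end of the run the blocks with centroid in $\mathsf B(y,1)$ together contain at least $T$ points.
\end{Lemma}

\begin{proof}
Let $\ell_s$ be the length of merge $s$, and set $t_0=0$. We first show that
\begin{equation}\label{eq:J}
J:=\sum_st_s\min\{1,\ell_s\}^d\le C^dMT .
\end{equation}
Let $t$ increase continuously from $0$, and perform merge $s$ at time $t_s$. Follow the nonnegative quantity
\[
\sum_{A:\,f_A\le R}t\min\{1,t/|A|\}^{d/2},
\]
which starts at $0$. Between merges the partition is $t$-spread. By comparing volumes, the derivative is at most
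\[
(1+d/2)\sum_{A:\,f_A\le R}\min\{1,r_A\}^d\le(1+d/2)(2R+1)^dM .
\]
An outer merge increases the quantity by at most $t_s$. An inner merge decreases it by at least the term of the smaller block. If that block has size $b$, then $t_s\ge b\ell_s^2/2$, so its term is at least $2^{-d/2}t_s\min\{1,\ell_s\}^d$. Therefore $J\le E+2^{d/2}\bigl(E+(1+d/2)(2R+1)^dMT\bigr)$, which proves~\eqref{eq:J}.

Now let $v(x)=(1-\norm{x-y}^2)_+$, a $2$-Lipschitz function, and put
\[
\Phi_s=\sum_{A\in\calP_s}|A|\,v(\bar A)^{d+2},\qquad H_s=\sum_{A\in\calP_s}v(\bar A)^d,\qquad\Phi^*=\max_s\Phi_s .
\]
The hypothesis gives
\begin{equation}\label{eq:phi}
\Phi^*\ge\Phi_0\ge(3/4)^{d+2}(2d)^{C_1d}MT\ge2T.
\end{equation}
Let $v_s$ be the maximum of $v$ on the segment of merge $s$. The curvature of $v^{d+2}$ is at most $4(d+2)^2v^d$, so~\eqref{eq:gap} gives $|\Phi_s-\Phi_{s-1}|\le36d^2t_sv_s^d$.

If $\ell_s\le v_s/8d$, then $v^d\ge\frac34v_s^d$ on the whole segment, and so $H_{s-1}-H_s\ge v_s^d/2$. Otherwise $v_s\le8d\min\{1,\ell_s\}$, while $H_{s-1}-H_s\ge-v_s^d$. In both cases,
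\[
v_s^d\le2(H_{s-1}-H_s)+3(8d)^d\min\{1,\ell_s\}^d .
\]

Next we bound $H_{s-1}$ in terms of any $t\in(t_{s-1},t_s]$. Suppose that $\mathsf B(y,1)$ contains at least two centroids of $\calP_{s-1}$. By~\eqref{eq:pack}, their blocks have $r_A\le2$, and comparing volumes gives $\sum r_A^d\le4^d$. H\"older's inequality over these blocks yields
\[
H_{s-1}\le\Bigl(\sum v(\bar A)^{d+2}r_A^{-2}\Bigr)^{\frac d{d+2}}\Bigl(\sum r_A^d\Bigr)^{\frac2{d+2}}\le16\,(\Phi^*/t)^{\frac d{d+2}} .
\]
With at most one centroid in the ball, the final bound holds because $H_{s-1}\le1$ and $\Phi^*\ge t$. Summing by parts,
\[
\sum_st_s(H_{s-1}-H_s)\le\sum_s(t_s-t_{s-1})H_{s-1}\le16\int_0^T(\Phi^*/t)^{\frac d{d+2}}\,dt=8(d+2)\,\Phi^*\,(T/\Phi^*)^{\frac2{d+2}} .
\]
Combining these estimates,
\[
\sum_s|\Phi_s-\Phi_{s-1}|\le Cd^3\,\Phi^*\,(T/\Phi^*)^{\frac2{d+2}}+Cd^2(8d)^dJ .
\]
By~\eqref{eq:J} and~\eqref{eq:phi}, the right side is at most $\Phi^*/2$ when $C_1$ is large. The final value of $\Phi$ is therefore at least $\Phi^*/2\ge T$. Since $v\le1$ and $v$ vanishes outside $\mathsf B(y,1)$, the lemma follows.
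\end{proof}

We now turn to random data.

\begin{Lemma}[Standard concentration bounds]\label{lem:conc}\
\begin{enumerate}
\item[(a)] If $Y$ is binomial with mean $a$ and $0<\eta<1$, then $\Pr(Y\ge(1+\eta)a)\le e^{-\eta^2a/3}$ and $\Pr(Y\le(1-\eta)a)\le e^{-\eta^2a/2}$.
\item[(b)] A draw $X$ from component $i$ satisfies $\Pr\bigl(\norm{X-\mu_i}>\sigma_i(\sqrt d+v)\bigr)\le e^{-v^2/2}$ for $v\ge0$.
\item[(c)] Fix $i$ and $v\ge0$, and condition on the labels. With probability at least $1-e^{-v}$, the left side of~\eqref{eq:spec} is at most $18\sigma^2(n_i+d+v)$ for all unit vectors.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is the Chernoff bound. Part (b) follows, with $u=v^2/2$, from the inequality $\Pr\bigl(\norm{X-\mu_i}^2>\sigma_i^2(d+2\sqrt{du}+2u)\bigr)\le e^{-u}$ of~\cite[Theorem~1]{hkz}. For (c), let $Y$ be the matrix with rows $x_p-\mu_i$ for $z_p=i$. Its operator norm is at most twice the maximum of $a^\top Yb$ over $1/4$-nets of the two unit spheres. There are at most $9^{n_i+d}$ such pairs, and each $a^\top Yb$ is $\sigma$-sub-Gaussian. A union bound gives the claim.
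\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Ward's method is unaffected by rescaling. Consider any unit of length in which
\begin{equation}\label{eq:unit}
\Delta\ge10R+2\qquad\text{and}\qquad g:=1/\sigma\ \text{ satisfies }\ g^2\ge C(d+\nu+\log k).
\end{equation}
For the theorem we take $\Delta=10R+2$, so that $g=\gamma/(10R+2)$. For $u\ge0$, define
\[
K_i(u)=\mathsf B(\mu_i,\sigma_iu+1),\qquad\Xi(u)=\sum_p\operatorname{dist}\bigl(x_p,K_{z_p}(u)\bigr)^2,\qquad G(u)=\frac{ug}2+\frac{g^2}8 .
\]
Since $1/\sigma_i-\sqrt d\ge g/2$, Lemma~\ref{lem:conc}(b) gives
\[
\Ex\,\Xi(u)\le n\sigma^2\int_0^\infty2v\,e^{-(u+g/2+v)^2/2}\,dv\le ne^{-u^2/2-G(u)} .
\]
By Markov's inequality,
\begin{equation}\label{eq:tail}
\Xi(u)\le ne^{-u^2/2-3G(u)/4}\qquad\text{with probability at least }1-e^{-G(u)/4}.
\end{equation}

Here we use only $u=0$. By Lemma~\ref{lem:conc}(a), with probability at least $1-\pi_n$ all sizes satisfy $\frac34nw_i\le n_i\le\frac54nw_i$. Then $n_i\le2\nu n_{\min}$ and $n\le2k\nu n_{\min}$. Lemma~\ref{lem:conc}(c) with $v=g^2/200$ bounds the left side of~\eqref{eq:spec} by
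\[
18(2\nu n_{\min}+d)/g^2+0.09\le n_{\min}/4
\]
for all $i$, except with probability $ke^{-g^2/200}$. Finally, $Q=(2^dk)^{C_0}\le e^{G(0)/4}$, so~\eqref{eq:tail} gives
\[
Q\Xi(0)\le ne^{-g^2/16}\le\min\{c,1/15\}\,n_{\min},
\]
where $c$ is the constant of Lemma~\ref{lem:det}. That lemma therefore applies with probability at least $1-e^{-g^2/400}-\pi_n$. Its final partition is Ward's $k$-clustering, which has at most $ne^{-g^2/16}$ errors.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Rescale so that $\lambda\sigma=10R+2$. Then $g=1/\sigma=\lambda/(10R+2)$, and~\eqref{eq:unit} holds. We keep the notation of the previous proof and work on its event of success.

For every $u\in[0,\rho]$, the balls $K_i(u)$ form a system of cores. Choose a $1$-net of each ball $\mathsf B(\mu_i,\sigma_iu)$, consisting of at most $(1+2\sigma_iu)^d$ points of that ball. Every core point is within $2$ of a net point. So we may take $M=M(u)$ to be the number of net points, and $M(u)\le ke^{2du/g}$. For any fixed $\eta>0$, a large enough constant in the theorem ensures that
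\begin{equation}\label{eq:absorb}
\max\{(2d)^d,\ k,\ \nu,\ M(u)\}\le e^{\eta G(u)}\qquad\text{for all }u\in[0,\rho].
\end{equation}
We take $\eta$ small in terms of $C_0$ and $C_1$. Define the decreasing function
\[
T(u)=ne^{-u^2/2-G(u)/2}.
\]

If $n<e^{G(0)/4}$, the previous proof already bounds the number of errors by $T(0)<1$. Otherwise, let $u_0$ be the largest $u\in[0,\rho]$ with $ne^{-u^2/2}\ge e^{G(u)/4}$. It suffices to bound the number of errors by $T(u_0)$. Indeed, if $u_0=\rho$, then $T(u_0)\le ne^{-\rho^2/2-g^2/16}$. If $u_0<\rho$, then $T(u_0)=e^{-G(u_0)/4}<1$. Set $u_{j+1}=\max\{u_j-1,0\}$, stopping at $0$.

\emph{The events.} Fix $u=u_j$ and write $G=G(u)$. The standard normal density $\varphi$ satisfies $\varphi(a+v)+\varphi(a-v)\ge2e^{-\norm a^2/2}\varphi(v)$. Also, component $i$ gives probability at least $1-4d/g^2\ge1/2$ to $\mathsf B(\mu_i,1/2)$. So the mixture gives probability at least $e^{-u^2/2}/(2k\nu)$ to $\mathsf B(y,1/2)$, for every net point $y$. By Lemma~\ref{lem:conc}(a), each of these balls contains at least
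\begin{equation}\label{eq:count}
\frac{ne^{-u^2/2}}{4k\nu}=\frac{e^{G/2}}{4k\nu}\,T(u)\ge(2d)^{C_1d}M(u)\,T(u)
\end{equation}
points, except with total probability $M(u)\exp\bigl(-e^{G/4}/(16k\nu)\bigr)\le e^{-G/4}$. Both inequalities use~\eqref{eq:absorb}. Thus~\eqref{eq:tail} and~\eqref{eq:count} hold at every $u_j$, except with probability $2\sum_je^{-G(u_j)/4}\le Ce^{-g^2/32}$. Assume that they do.

\emph{One system of cores.} For $u=u_j$, the bounds~\eqref{eq:tail} and~\eqref{eq:absorb} give $Q\Xi(u)<T(u)$. Consider a run that is anchored for the cores $K_i(u)$ and has costs at most $T(u)$. Lemma~\ref{lem:key} gives $E\le T(u)$. Lemma~\ref{lem:hole} then applies at every net point, so the run ends in a $T(u)$-filled partition. By Lemma~\ref{lem:boot}, the run up to height $T(u)$ is anchored for these cores. At that height every block is attached to one of them, and fewer than $T(u)$ points are astray.

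\emph{Shrinking the cores.} At height $T(u_j)$, every centroid lies in one of the balls $U_i=\mathsf B(\mu_i,\sigma_iu_j+2)$. For the next cores $K_i(u_{j+1})$, we have $\delta_i\le1+\sigma_i\le2$ on $U_i$, so $U_i\subseteq K_i^+$. The run up to height $T(u_{j+1})$ is anchored for these cores. By Lemma~\ref{lem:step}(c) and induction, each merge between the two heights joins two centroids in the same $U_i$, and the new centroid stays in $U_i$. So for every point, the index of the core to which its block is attached is the same at both heights.

The same argument covers the merges between heights $T(0)$ and $n_{\min}/2$, since Lemma~\ref{lem:det} shows that this run is anchored for the cores $K_i(0)$. At height $n_{\min}/2$ there is exactly one block per core. The points in the wrong block are those that were astray at height $T(u_0)$, and there are fewer than $T(u_0)$ of them.
\end{proof}

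\begin{proof}[\bf Proof of Theorem~\ref{thm:hier}]
Use the unit of length and the event from the proof of Theorem~\ref{thm:main}. Block $i$ of the $k$-clustering has its centroid within $2$ of $\mu_i$. At most $n_{\min}/15$ points are astray, so its size lies between $\frac23nw_i$ and $\frac43nw_i$. Write $W=W_\calH$. If $W=0$, there is nothing to prove. Otherwise $W\ge\Delta\ge400$.

Suppose that all merges since the $k$-clustering have stayed within groups, and that some group $I'$ is not yet a single block. Centroids in one group are at most $W+4\le1.01W$ apart. Centroids in different groups are at least $S_\calH-2W-4\ge1.99\sqrt{\nu_\calH}\,W$ apart. Take blocks $A,B$ from different groups with $|A|\le|B|$. Then $D(A,B)\ge1.9\,\nu_\calH|A|W^2$.

If the group $I$ of $A$ has another block $A'$, then $D(A,A')\le1.03|A|W^2$ is smaller. Otherwise $|A|\ge\frac23nw_I$, so $D(A,B)\ge1.2\,nw_{I'}W^2$. A merge inside $I'$ costs at most $\frac14\cdot\frac43nw_{I'}\cdot1.03W^2$, which is again smaller. Hence the next merge stays within a group. This continues until every group is a single block.
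\end{proof}

\section{Optimality of Theorems~\ref{thm:main} and~\ref{thm:sharp}}\label{app:opt}

\paragraph{Dependence on the dimension.}
For all large $d$, we construct a sub-Gaussian mixture with $k=2$, $\nu=1$, and $\gamma=\sqrt d/52$ on which the error fraction of Ward's method tends to $1/2$ as $n\to\infty$.

Draw $N=\lceil e^{d/20}\rceil$ independent uniform vectors $y_a\in\{\pm1\}^d$. By Hoeffding's inequality, $|\langle y_a,y_b\rangle|\le d/2$ for all $a\ne b$, except with probability $N^2e^{-d/8}=o(1)$. In that case, the points $\pm y_a$ are at mutual distances at least $\sqrt d$. For $q\ge1$, let $S_q=\frac1N\sum_ay_a^{\otimes2q}-\Ex\,y_1^{\otimes2q}$. Its Frobenius norm satisfies $\Ex\norm{S_q}_F\le d^q/\sqrt N\le40^qq!$. By Markov's inequality, $\norm{S_q}_F\le160^qq!$ for all $q$ with probability at least $2/3$.

Fix vectors with both properties, and let $Y$ be uniform on the points $\pm y_a$. For a unit vector $e$, the odd moments of $\langle Y,e\rangle$ vanish. The even moments of a Rademacher sum are at most the Gaussian ones, so
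\[
\Ex\langle Y,e\rangle^{2q}\le(2q-1)!!+160^qq!\le161^q\,(2q-1)!!\,.
\]
Thus $Y$ is sub-Gaussian with parameter $13$. Take the components $Y$ and $Y+\mu$, where $\norm\mu=\sqrt d/4$.

Almost surely as $n\to\infty$, each of the $4N$ atoms receives $(1+o(1))b$ points, where $b=n/4N$. Ward's method first merges coincident points. Merging an atom $y$ with its twin $y+\mu$ then costs $(1+o(1))bd/32$. As long as only twins have been merged, every other pair of centroids is at least $\frac34\sqrt d$ apart and costs at least $(1-o(1))9bd/32$. So all twins are merged first. Every later block contains the two labels in asymptotically equal numbers.

\paragraph{Dependence on the weights.}
This example is a variant of the one in~\cite{blg}. Let $\nu>4$. On a line, let the first component be uniform on $\{-1,1\}$. Let the second be a point mass at $\sqrt\nu/2$, with $w_1=\nu w_2$. Then $\sigma=1$ and $\gamma=\sqrt\nu/2$. Merging the atoms $-1$ and $1$ costs $(1+o(1))n_1$. Merging the atom $1$ with the second component costs at most $n_2\nu/4=(1+o(1))n_1/4$. So Ward's $2$-clustering cuts the first component in half, and it has at least $n/3$ errors for large $n$.

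\paragraph{The error exponent.}
We include the standard calculation. Let the spherical Gaussian components $i$ and $j$ attain $\Gamma$, with $\sigma_i\le\sigma_j$, and let $p_i,p_j$ be their densities. Let $e$ be the unit vector from $\mu_i$ to $\mu_j$. Consider $x=\mu_i+\sigma_i(\Gamma e+v)$ with $|\langle v,e\rangle|\le1$. Both $\norm{x-\mu_i}^2/\sigma_i^2$ and $\norm{x-\mu_j}^2/\sigma_j^2$ are at most $\norm v^2+2\Gamma+\Gamma^2$. Integrating over this slab shows that every classifier, even one that knows the parameters, errs with probability at least
\[
\int\min\{w_ip_i,w_jp_j\}\ \ge\ \tfrac12\,w_{\min}\,(\sigma_i/\sigma_j)^d\exp(-\Gamma^2/2-\Gamma).
\]

\paragraph{The role of the largest variance.}
Take $d=1$, $k=3$, and equal weights. Fix any $n$ so large that, with probability at least $0.9$, every component receives two or more points. Given any $L>0$, choose
\[
(\mu_1,\mu_2,\mu_3)=(0,La,2L),\qquad(\sigma_1,\sigma_2,\sigma_3)=(a,a,1),\qquad0<a\le1 .
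\]
Then $|\mu_i-\mu_j|\ge\frac L2(\sigma_i+\sigma_j)$ for all pairs. As $a\to0$, merges among points of the first two components cost $O(a^2)$, while all other merge costs stay bounded away from $0$. The first two components are therefore united before any point of the third is merged, and the $3$-clustering is wrong with probability at least $0.9-o(1)$. So no condition of the form $\norm{\mu_i-\mu_j}\ge L(n,d,\nu)\,(\sigma_i+\sigma_j)$ guarantees that Ward's $k$-clustering is correct.

\end{document}
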